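# Compressed Least-Squares Regression without Concentration Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Maillard and Munos on the approximation error incurred when $N$ features are replaced by $M$ random linear combinations of them. We split the new features into about $\log(1/\delta)$ independent blocks. By a variance computation and Markov's inequality, each block spans a good approximation with probability at least $2/3$, and one successful block is enough. The proof needs neither the Johnson-Lindenstrauss Lemma nor Hoeffding's inequality, and it never looks at the data. The resulting bound is stronger than the original: it involves neither the sample size nor the supremum norm of the features, and it uses only four moments of the projection.

## 1 Problem setting

A learner receives $K\ge1$ i.i.d. pairs $(x_k,y_k)\in\mathcal X\times\mathbb R$ with law $P$ and wants to estimate $f^*(x)=\mathbb E[Y\mid X=x]$. It has a vector of features $\varphi=(\varphi_1,\dots,\varphi_N)$, which span the **initial domain** $\mathcal F_N=\{\alpha\cdot\varphi:\alpha\in\mathbb R^N\}$. When $N$ is large, it may draw a random $M\times N$ matrix $A$, independently of the data, and work in the **compressed domain** $\mathcal G_M\subset\mathcal F_N$ spanned by the $M$ coordinates of $A\varphi$. The question is how much farther $f^*$ is from $\mathcal G_M$ than from $\mathcal F_N$.

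**Notations:** *The Euclidean norm is $\|\cdot\|$. The norm and inner product of $L_2(P_{\mathcal X})$, where $P_{\mathcal X}$ is the law of $X$, are $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$. The target and the features belong to this space. We let $f^+=\alpha^+\cdot\varphi$ be the orthogonal projection of $f^*$ onto $\mathcal F_N$, and set*

$$B\overset{\text{def}}{=}\|\alpha^+\|^2\,\mathbb E\|\varphi(X)\|^2 .$$

Maillard and Munos take the entries of $\sqrt M A$ to be i.i.d., with one of three laws:

- the standard Gaussian law;
- the uniform law on $\{-1,1\}$;
- the law with masses $1/6,\ 2/3,\ 1/6$ at $-\sqrt3,\ 0,\ \sqrt3$.

Their main result [8, Theorem 1] is that, for $\delta>0$ and $M\ge15\log(8K/\delta)$, the inequality

$$\inf_{g\in\mathcal G_M}\|g-f^*\|_P^2\le\frac{8\log(8K/\delta)}{M}\|\alpha^+\|^2\Big(\mathbb E\|\varphi(X)\|^2+2\sup_x\|\varphi(x)\|^2\sqrt{\frac{\log(4/\delta)}{2K}}\Big)+\inf_{f\in\mathcal F_N}\|f-f^*\|_P^2\tag{1}$$

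holds with probability at least $1-\delta$.

**Our contribution:** The argument of [8] follows a single function, $x\mapsto A\alpha^+\cdot A\varphi(x)$, and therefore needs exponential tail bounds for it. But (1) concerns an infimum over $\mathcal G_M$, and this space contains many *independent* approximations of $f^+$. It is enough for each of them to be good with constant probability, which a variance bound guarantees.

This proves a strengthening of (1) for all three laws. The whole proof is in Section 2.1 and Appendix A, and it relies on no cited result. Section 3 draws the consequence for least squares. Section 4 compares the proofs and adds a complement on the logarithmic factor.

**Related works:** The closest work is that of Kabán [7], who replaces the Johnson-Lindenstrauss Lemma by a moment computation for the same single function. This gives a bound free of $\log K$, for fixed design and in expectation over $A$, which is refined in [13]. Applying Markov's inequality to such a bound costs a factor $1/\delta$, so it does not yield (1) for small $\delta$. Other analyses treat Gaussian coefficients in possibly infinite dimension [9] or sparse inputs [4]. In [12], Slawski obtains high-probability bounds adapted to the spectrum of the design, under Johnson-Lindenstrauss and restricted isometry conditions.

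Our tools are classical. For random signs, Proposition 1 below is the variance bound of Alon, Gibbons, Matias and Szegedy [1]. Approximation by a random average in a Hilbert space is Maurey's method [10]. Raising the confidence through independent groups is standard in sketching [2]. In particular, Sarlós [11] approximates matrix products by combining the same variance bound with a selection among $O(\log(1/\delta))$ independent sketches. What we add is the observation that one compressed domain already contains these repetitions, and that the infimum in (1) makes the selection. We know of no earlier proof of (1) along these lines.

## 2 Approximation in the compressed domain

Let $a_1,\dots,a_M\in\mathbb R^N$ be the rows of $\sqrt M A$, so that $\mathcal G_M$ is the span of the functions $a_m\cdot\varphi$. Throughout the paper we assume only the following.

**(H)** *The entries of $\sqrt MA$ are independent, with mean $0$, variance $1$ and fourth moment at most $3$.*

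The three laws above satisfy (H), with fourth moments $3$, $1$ and $3$. We need one fact about a single row (proof in Appendix A).

**Proposition 1** *For all $u,v\in\mathbb R^N$ and $m\le M$, the variable $(a_m\cdot u)(a_m\cdot v)$ has mean $u\cdot v$ and variance at most $2\|u\|^2\|v\|^2$.*

### 2.1 Approximation error

**Theorem 1** *Let $\delta\in(0,1)$, $r=\lceil\log(1/\delta)\rceil$ and $M\ge3r$. Under (H), with probability at least $1-\delta$,*

$$\inf_{g\in\mathcal G_M}\|g-f^*\|_P^2\le\frac{8r}{M}\|\alpha^+\|^2\,\mathbb E\|\varphi(X)\|^2+\inf_{f\in\mathcal F_N}\|f-f^*\|_P^2.\tag{2}$$

This contains the theorem of [8], constants included. That theorem is vacuous for $\delta\ge1$. For $\delta<1$ we have $r\le1+\log(1/\delta)\le\log(8K/\delta)$, and therefore:

- the hypothesis $M\ge15\log(8K/\delta)$ implies $M\ge3r$;
- the right-hand side of (2) is at most that of (1).

**Proof:** For $g\in\mathcal G_M\subset\mathcal F_N$, Pythagoras' theorem gives $\|g-f^*\|_P^2=\|g-f^+\|_P^2+\|f^+-f^*\|_P^2$. So it suffices to find $g\in\mathcal G_M$ with $\|g-f^+\|_P^2\le8rB/M$.

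Let $s=\lfloor M/r\rfloor$. Since $s\ge3$, we have $M/r\le s+1\le4s/3$. Fix disjoint sets $S_1,\dots,S_r\subset\{1,\dots,M\}$ of size $s$, and define $g_1,\dots,g_r\in\mathcal G_M$ by

$$g_j(x)\overset{\text{def}}{=}\frac1s\sum_{m\in S_j}(a_m\cdot\alpha^+)\,(a_m\cdot\varphi(x)).$$

By Proposition 1, $g_j(x)$ is an average of $s$ independent variables with mean $f^+(x)$ and variance at most $2\|\alpha^+\|^2\|\varphi(x)\|^2$. Integrating its variance over $x$ gives

$$\mathbb E_A\|g_j-f^+\|_P^2\le\frac{2B}{s}\le\frac13\cdot\frac{8rB}{M}.$$

By Markov's inequality, the event $\|g_j-f^+\|_P^2>8rB/M$ has probability at most $1/3$. These $r$ events depend on disjoint sets of rows, so they all occur with probability at most $3^{-r}\le\delta$. Otherwise, one of the $g_j$ is the required function. □

**Remark 1** *The condition on $M$ can be dropped. If $M<3r$, then $g=0$ works, because $\|f^+\|_P^2\le B$ by the Cauchy-Schwarz inequality.*

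### 2.2 Computational issues

The blocks appear only in the analysis. The learner regresses on all $M$ compressed features and never has to identify a successful block. The algorithm and its cost are thus those of [8].

## 3 Excess risk of Compressed Least-Squares Regression

Suppose that $\|f^*\|_\infty\le L$ and $\operatorname{Var}(Y\mid X)\le\sigma^2$. We use the following result [5, Theorem 11.3]. If $\mathcal G$ is a fixed linear space of dimension at most $M$, and $\widehat g_L$ is the least-squares estimate in $\mathcal G$ with its values clipped to $[-L,L]$, then

$$\mathbb E\|\widehat g_L-f^*\|_P^2\le VM+8\inf_{g\in\mathcal G}\|g-f^*\|_P^2,\qquad V\overset{\text{def}}{=}c\max(\sigma^2,L^2)\frac{1+\log K}{K},\tag{3}$$

where $c$ is a universal constant. The estimator of [8] corresponds to $\mathcal G=\mathcal G_M$.

**Corollary 1** *Assume $B>0$. Let $\delta\in(0,1)$, $r=\lceil\log(1/\delta)\rceil$ and $M=\lceil8\sqrt{rB/V}\rceil$. With probability at least $1-\delta$ over $A$,*

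$$\mathbb E\big[\|\widehat g_L-f^*\|_P^2\,\big|\,A\big]\le16\sqrt{rBV}+V+8\inf_{f\in\mathcal F_N}\|f-f^*\|_P^2 .$$

**Proof:** Apply (3) conditionally on $A$, and then Theorem 1 with Remark 1. The choice of $M$ gives $VM+64rB/M\le16\sqrt{rBV}+V$. □

With the other parameters fixed, the first two terms are $O(\sqrt{\log K/K})$. The corresponding term in [8, Corollary 1] is $O(\log K/\sqrt K)$.

## 4 Discussion

### 4.1 The factor $\log(1/\delta)$

In Theorem 1 the logarithm counts the blocks. A separate and somewhat longer argument, which adds the features one at a time, replaces it by a constant as soon as $M\ge15\log(1/\delta)$ (proof in Appendix B). This complement plays no part in the proof of (1).

**Proposition 2** *Under (H), for every $M\ge1$, with probability at least $1-e^{-M/15}$,*

$$\inf_{g\in\mathcal G_M}\|g-f^*\|_P^2\le\frac{24B}{M}+\inf_{f\in\mathcal F_N}\|f-f^*\|_P^2 .$$

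For Gaussian matrices, bounds of this order can also be derived from the analysis of randomized range finders in [6].

### 4.2 Comparison with other proofs

The proof in [8] imports exponential tail bounds on $\|Au\|^2$ for the three laws. It polarizes them, takes a union bound over the $K$ inputs, and applies Hoeffding's inequality twice to return from the sample to $P_{\mathcal X}$. The detour through the sample accounts for both $K$ and $\sup_x\|\varphi(x)\|$ in (1). It also raises a delicate point: the range used in the first application of Hoeffding's inequality is established only at the sample points, on an event that depends on them. None of these steps occurs in our proof.

Compared with the moment approach of [7], the essential change is the approximating function. Under (H) alone, the function $A\alpha^+\cdot A\varphi$ need not achieve (2). Indeed, take $N=1$, $B>0$ and $M=3r$. Its squared distance to $f^+$ is then $B(\frac1M\sum_ma_m^2-1)^2$, which exceeds $8rB/M$ whenever $a_1^2>3M$. Since (H) allows polynomial tails, this event can have probability far above $e^{-r}$. Accordingly, Theorem 1, like (1), is a statement about the space $\mathcal G_M$ and makes no claim about that particular function.

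## 5 Conclusion

The approximation theorem for compressed regression follows from the variance of one product, Markov's inequality, and the independence of the rows of $A$. Its logarithmic dependence on the confidence level does not require the projection to have light tails. It holds because a span approximates at least as well as the best of its blocks.

## A Proof of Proposition 1

**Proof:** Write $a_m=(z_1,\dots,z_N)$ and expand:

$$(a_m\cdot u)(a_m\cdot v)-u\cdot v=\sum_i(z_i^2-1)\,u_iv_i+\sum_{i<j}z_iz_j\,(u_iv_j+u_jv_i).$$

The variables $z_i^2-1$ and $z_iz_j$ ($i<j$) are centered, which gives the mean. They are pairwise orthogonal, since a product of two distinct ones has a centered factor independent of its other factors. As $\mathbb E(z_i^2-1)^2\le2$ and $\mathbb E(z_iz_j)^2=1$, the variance is at most

$$2\sum_iu_i^2v_i^2+\sum_{i<j}(u_iv_j+u_jv_i)^2\le2\sum_{i,j}u_i^2v_j^2=2\|u\|^2\|v\|^2.\qquad\square$$

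## B Proof of Proposition 2

**Proof:** We combine the usual recursion of greedy approximation [3] with the Paley-Zygmund argument. If $B=0$, then $f^+=0$ in $L_2(P_{\mathcal X})$ and there is nothing to prove, so assume $B>0$.

Put $\chi_m=a_m\cdot\varphi$. Let $h_m$ be the component of $f^+$ orthogonal to $\chi_1,\dots,\chi_m$, with $h_0=f^+$, and let $d_m=\|h_m\|_P^2$. By Pythagoras' theorem, we must show that $\mathbb P(d_M>24B/M)\le e^{-M/15}$.

The vector $v_m=(\langle h_{m-1},\varphi_n\rangle_P)_{n\le N}$ depends only on $a_1,\dots,a_{m-1}$. It satisfies $\alpha^+\cdot v_m=d_{m-1}$, so $\|v_m\|\ge d_{m-1}/\|\alpha^+\|$. Let $u_m=v_m/\|v_m\|$, or a fixed unit vector if $v_m=0$. Define

$$\xi_m=a_m\cdot u_m,\qquad Q_m=\frac{\|\chi_m\|_P^2}{\mathbb E\|\varphi(X)\|^2},\qquad W_m=\frac{\xi_m^2}{Q_m},$$

with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

Suppose that $d_M>0$, so that every $v_m$ is nonzero. Subtracting from $h_{m-1}$ its projection onto $\chi_m$ shows that

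$$d_{m-1}-d_m\ge\frac{\langle h_{m-1},\chi_m\rangle_P^2}{\|\chi_m\|_P^2}=\frac{\|v_m\|^2\xi_m^2}{\|\chi_m\|_P^2}\ge\frac{d_{m-1}^2W_m}{B}.$$

(If $\|\chi_m\|_P=0$, then $\xi_m=0$ and the three fractions vanish.) Dividing by $d_{m-1}d_m\le d_{m-1}^2$ gives $1/d_m-1/d_{m-1}\ge W_m/B$, and summing gives $\sum_mW_m\le B/d_M$. Hence $d_M>24B/M$ implies $\sum_mW_m<M/24$.

Now condition on $a_1,\dots,a_{m-1}$. Proposition 1 gives $\mathbb E\xi_m^2=\mathbb EQ_m=1$ and $\mathbb E\xi_m^4\le3$. For $0<t<1$, the Cauchy-Schwarz inequality yields

$$1-t=\mathbb E[\xi_m^2-tQ_m]\le\mathbb E\big[\xi_m^2\mathbf 1_{\{W_m>t\}}\big]\le\sqrt{3\,\mathbb P(W_m>t)}.$$

Therefore, still conditionally,

$$\mathbb Ee^{-2W_m}=1-\int_0^\infty2e^{-2t}\,\mathbb P(W_m>t)\,dt\le1-\frac23\int_0^1e^{-2t}(1-t)^2dt=\frac{5+e^{-2}}{6}<0.86<e^{-3/20}.$$

Successive conditioning gives $\mathbb E\exp(-2\sum_mW_m)\le e^{-3M/20}$. By Markov's inequality,

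$$\mathbb P\Big(\sum_{m=1}^MW_m<\frac M{24}\Big)\le e^{M/12-3M/20}=e^{-M/15}.\qquad\square$$
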